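# HOW MANY REVERSE CONVEX CONSTRAINTS DOES THE OUT-OF-ROUNDNESS PROBLEM NEED? TIGHT BOUNDS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract** The out-of-roundness problem for a finite set in $R^n$ has one reverse convex constraint per point, and Dai, Shi and Yamamoto suggested that many of them can be dropped. For fixed $n\ge2$ and $0<\varepsilon\le10^{-3}$, we determine how many points must be kept to preserve the optimal value within a factor $1-\varepsilon$. In the worst case the number is $\Theta(\varepsilon^{-(n-1)/2}\ln(1/\varepsilon))$. The best earlier bound known to us is $O(\varepsilon^{-n})$. The logarithm is forced by an example built from two touching spheres. If the optimal value is at most $\delta\le1/2$ times the circumradius, the worst case is $\Theta((1+\delta^k/\varepsilon)^{(n-1)/2})$. Here $k=0$ for a free center, $k=1$ for a center confined to the convex hull, and $k=2$ when the hull contains a ball of a quarter of the circumradius.

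## 1 Introduction

Let $P\subset R^n$, $n\ge2$, be a finite set of at least two points, and let $C(P)$ be its convex hull. We study the *out-of-roundness* problem

$$(1.1)\qquad\left|\begin{array}{ll}\min&R-r\\ \text{s.t.}&\|c-p\|\le R,\quad p\in P,\\ &\|c-p\|\ge r,\quad p\in P,\\ &c\in U,\end{array}\right.$$

where $U\supseteq C(P)$ is convex. The cases $U=C(P)$ and $U=R^n$ are Problems (4.1) and (4.2) of Dai, Shi and Yamamoto [5]. Their Assumption 4.1 is that the optimal center for $U=R^n$ lies in $C(P)$. They treat the inequalities $\|c-p\|\ge r$ as reverse convex constraints and apply a conical branch-and-bound algorithm. Since $P$ is typically large, they discard constraints by a dominance test [5, Lemma 2.3]. They expect it to remove many constraints, but give no bound. We determine how far any such reduction can go.

For a nonempty compact set $Q$ put

$$R_Q(c)=\max_{p\in Q}\|c-p\|,\qquad r_Q(c)=\min_{p\in Q}\|c-p\|,\qquad w_Q=R_Q-r_Q.$$

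The optimal value of (1.1) is $w^*=\inf_Uw_P$. It does not exceed the circumradius $\rho=\min R_P$. We call a nonempty $Q\subseteq P$ an *$\varepsilon$-certificate* if

$$\inf_{c\in U}w_Q(c)\ge(1-\varepsilon)w^*.$$

The set $U$ stays unchanged when points are dropped.

A certificate is a weak form of coreset (see [2, 11]). Agarwal, Har-Peled and Varadarajan [1] showed that $O(\varepsilon^{-(n-1)/2})$ points suffice for the thinnest slab. For spherical shells the best bound we know of is $O(\varepsilon^{-n})$, which comes from their linearization technique (see [1, 2, 9]). Those coresets approximate $w_P(c)$ at every center $c$. For that stronger property a dense sample of a solid ball needs $\Omega(\varepsilon^{-n})$ points, so a smaller bound must exploit the near-optimality of the center. Yu et al. [13] studied an incremental algorithm for shape fitting, which we analyze in Section 3. Approximation algorithms for (1.1) are given in [4], almost round sets are studied in [7], and approximate Helly theorems for other problems appear in [6, 10].

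For $0<\delta\le1$ we consider the instances with $w^*\le\delta\rho$ that satisfy one of the following conditions.

(C0) $U=R^n$.

(C1) $U=C(P)$.

(C2) $U$ is $R^n$ or $C(P)$, and $C(P)$ contains a ball of radius $\rho/4$.

With small $\delta$, condition (C2) covers the situation envisaged in [5], where an almost round object is sampled from all sides. Let $N_k(\varepsilon,\delta)$ be the least number such that each of these instances satisfying (C$k$) has an $\varepsilon$-certificate of at most that size. Put

$$\Lambda(\varepsilon,\delta)=1+\ln\frac1{\max\{1-\delta,\varepsilon\}}.$$

Our main result, Theorem 5.3, is that for $0<\varepsilon\le10^{-3}$, $0<\delta\le1$ and $k=0,1,2$,

$$(1.2)\qquad N_k(\varepsilon,\delta)=\Theta\left(\Big(1+\frac{\delta^k}{\varepsilon}\Big)^{(n-1)/2}\Lambda(\varepsilon,\delta)\right).$$

Throughout, the constants in $O$, $\Omega$ and $\Theta$ depend only on the dimension. The value $\delta=1$ imposes no restriction on $w^*$ and gives $\Theta(\varepsilon^{-(n-1)/2}\ln(1/\varepsilon))$. Thus shells cost exactly one logarithmic factor more than slabs. The lower bounds hold for instances satisfying Assumption 4.1 of [5], even if all constraints $\|c-p\|\le R$ are kept free of charge.

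Section 2 collects geometric tools. Section 3 proves the general upper bound by analyzing an algorithm, and Section 4 improves it for almost round sets. Section 5 gives the matching examples and applies them to the algorithm of [5].

## 2 Packing and sliding operations

From now on the smallest ball containing $P$ is the unit ball $B$ centered at the origin, so that $\rho=1$. We write $\operatorname{osc}f=\max f-\min f$ for a function on a finite set, and

$$A_Q(c)=R_Q(c)^2-r_Q(c)^2.$$

Thus $A_Q(c)$ is the oscillation of $\|c-\cdot\|^2$ on $Q$, and $w_QR_Q\le A_Q\le2w_QR_Q$.

### 2.1 The enclosing ball

**Lemma 2.1**

*(i) $\sqrt{1+\|c\|^2}\le R_P(c)\le1+\|c\|$ for all $c$.*

*(ii) There is a unit vector $e$ such that $R_P(c)\le1+s$ implies $|e^\top c|\le ns$ and $\|c\|^2\le2s+s^2$.*

*(iii) If $c\in C(P)$, then $w_P(c)\ge\|c\|^2$.*

Proof. Since $B$ is the smallest enclosing ball, the origin is a convex combination $\sum\lambda_ie^i$ of at most $n+1$ unit vectors $e^i\in P$. We may assume $\lambda_1\ge1/(n+1)$. The identity $\sum\lambda_i\|c-e^i\|^2=1+\|c\|^2$ gives the lower bound in (i), and the upper bound is clear.

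If $R_P(c)\le1+s$, then $1-c^\top e^i\le\|e^i-c\|\le1+s$, so $c^\top e^i\ge-s$ for all $i$. Hence $\lambda_1c^\top e^1\le(1-\lambda_1)s$. Together with (i), this proves (ii) for $e=e^1$.

If $c=\sum\mu_pp$ is a convex combination, then $r_P(c)^2\le\sum\mu_p\|p-c\|^2\le1-\|c\|^2$. Now (iii) follows from (i) and $\sqrt{1+x}-\sqrt{1-x}\ge x$ on $[0,1]$. □

### 2.2 Packing bounds

The next two lemmas are versions of the packing argument of Dudley [8] and Bronshteyn and Ivanov [3], which also underlies [1, 13].

**Lemma 2.2** *Let $0<\xi\le\sigma$, and let $K\subset R^d$ be a compact convex set of diameter $O(\sigma)$. A set of points that are at distance exactly $\sigma$ from $K$, and at least $\xi$ from one another, has $O((\sigma/\xi)^{d-1})$ elements.*

Proof. Scale so that $\sigma=1$. The open balls of radius $\xi/2$ about the points are disjoint and lie in $(K+(1+\xi/2)B)\setminus(K+(1-\xi/2)B)$. By Steiner's formula [12], this set has volume $O(\xi)$. □

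**Lemma 2.3** *Let $V$ be a linear space of real functions on a finite set $X$, containing the constants, with $\dim V\le d+1$. Let $\theta>0$ and $f_1,\dots,f_N\in V$, and let $x_j$ maximize $f_j$ on $X$. If*

$$f_j(x_j)-f_j(x_i)>\theta\operatorname{osc}f_j\quad\text{for all }i<j,$$

*then $N=O(1+\theta^{-(d-1)/2})$.*

Proof. We may assume $N\ge2$. Then $\theta<1$ and $f_2,\dots,f_N$ are nonconstant. Use a basis of $V$ modulo the constants to map $X$ into $R^{d'}$, where $d'\le d$. The convex hull $K$ of the image is full-dimensional. By John's theorem [12], we may assume after an affine transformation that $B\subseteq K\subseteq d'B$.

Up to a positive factor and an additive constant, $f_j(x)=v_j^\top x$ with $\|v_j\|=1$ for $j\ge2$, and this function has oscillation at least 2. For $2\le i<j$ we have $v_j^\top(x_j-x_i)>2\theta$ and $v_i^\top(x_i-x_j)\ge0$. Therefore

$$\|(x_j+v_j)-(x_i+v_i)\|^2\ge2(v_j-v_i)^\top(x_j-x_i)>4\theta.$$

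Each point $x_j+v_j$ is at distance 1 from $K$. Apply Lemma 2.2 with $\xi=\sqrt\theta$. □

We use Lemma 2.3 for three families of functions:

- the functions $\pm\|c-\cdot\|^2$ with $c\in R^n$, for which $d=n+1$;
- the same functions with $c$ in a fixed hyperplane, for which $d=n$;
- the affine functions, for which $d=n$.

### 2.3 Sliding a center

The following lemma lets us move a center onto a hyperplane without reducing the error made by a subset.

**Lemma 2.4** *Let $\emptyset\ne Q\subseteq P$. Let $q$ and $p$ be a nearest and a farthest point of $P$ from $c$, and put $u=(c-p)/\|c-p\|$.*

*(i) If $\tilde c$ lies on the segment $[c,q]$, then $q$ is nearest to $\tilde c$, and $r_Q(\tilde c)-r_P(\tilde c)\ge r_Q(c)-r_P(c)$.*

*(ii) If $\tilde c=c+\lambda u$ with $\lambda\ge0$, then $p$ is farthest from $\tilde c$, and $R_P(\tilde c)-R_Q(\tilde c)\ge R_P(c)-R_Q(c)$.*

*(iii) The point $p$ minimizes $u^\top x$ over $P$, and $u^\top(x-p)\ge R_P(c)-R_Q(c)$ for $x\in Q$.*

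Proof. In (i) the distance to $q$ decreases by $\|c-\tilde c\|$, and no distance decreases by more. In (ii) the distance to $p$ increases by $\lambda$, and no distance increases by more. Part (iii) follows from $u^\top(x-p)=R_P(c)-u^\top(c-x)\ge R_P(c)-\|c-x\|$. □

## 3 Algorithm

For compact $U$, consider the following method of constraint generation, in the manner of [13].

**Algorithm**

**begin**
  Let $Q_1$ consist of one point of $P$; $j:=1$;
  **loop**
    $c_j:=$ a global minimizer of $w_{Q_j}$ over $U$;
    **if** $w_{Q_j}(c_j)\ge(1-\varepsilon)w_P(c_j)$ **then** output $c_j$ and $Q_j$, and stop;
    $p_j:=$ a point of $P$ farthest from $c_j$; $q_j:=$ a point of $P$ nearest to $c_j$;
    $Q_{j+1}:=Q_j\cup\{p_j,q_j\}$; $j:=j+1$
  **end loop**
**end.**

At termination $(1-\varepsilon)w^*\le(1-\varepsilon)w_P(c_j)\le w_{Q_j}(c_j)\le w^*$. Hence $Q_j$ is an $\varepsilon$-certificate and $c_j$ is nearly optimal.

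### 3.1 Proof of the bound on the number of iterations

A *chain* consists of arbitrary centers $c_1,\dots,c_N\in R^n$, together with $p_j$, $q_j$ and $Q_j$ formed as in the algorithm.

**Lemma 3.1** *In any chain only $O(1)$ indices satisfy $A_P(c_j)>2A_{Q_j}(c_j)$. Consequently there is a set $S\subseteq P$ of $O(1)$ points with $A_P\le2A_S$ and $w_P\le4w_S$ on $R^n$.*

Proof. At such a $c_j$, either $R_P^2-R_{Q_j}^2$ or $r_{Q_j}^2-r_P^2$ exceeds $A_P/4$. Apply Lemma 2.3 with $\theta=1/4$ to each of the two kinds of indices, using $\|c_j-\cdot\|^2$ and $-\|c_j-\cdot\|^2$ respectively.

Now extend a chain by such centers for as long as possible, and let $S$ be the resulting set. Then $A_P\le2A_S$ everywhere, and $w_P\le A_P/R_P\le2A_S/R_P\le4w_S$. □

Let $0<t\le1$ and $0<\varepsilon<1$. A chain is a *$(t,\varepsilon)$-chain* if

$$(3.1)\qquad w_{Q_j}(c_j)\le t\quad\text{and}\quad w_P(c_j)>w_{Q_j}(c_j)+\varepsilon t\qquad(j=1,\dots,N).$$

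Put $\eta=\varepsilon t/2$. Call $j$ *outer* if $R_P(c_j)-R_{Q_j}(c_j)>\eta$, and *inner* if $r_{Q_j}(c_j)-r_P(c_j)>\eta$. By (3.1) every index is outer or inner. Let $u_j=(c_j-p_j)/\|c_j-p_j\|$ and $M=8(1+\sqrt n)$.

**Lemma 3.2** *If $t\le1/(2M)$, a $(t,\varepsilon)$-chain has length $O(\varepsilon^{-(n-1)/2})$.*

Proof. By Lemma 2.1(i), the function $g(c)=1+\|c\|_1$ satisfies $R_P\le g\le(1+\sqrt n)R_P$. With $S$ as in Lemma 3.1, let

$$Z=\{c\mid A_S(c)\le4t\,g(c)\}.$$

On $Z$ we have

$$(3.2)\qquad A_P\le MtR_P,\qquad w_P\le Mt\le1/2,\qquad r_P\ge R_P/2.$$

In particular $Z\cap P=\emptyset$.

The function $A_S-4tg$ is continuous, and at each point it equals one of $O(1)$ affine functions. At a boundary point of $Z$, one of these functions vanishes and is positive at points arbitrarily nearby. Hence the boundary of $Z$ lies in $O(1)$ hyperplanes.

Discard the $O(1)$ indices with $A_P(c_j)>2A_{Q_j}(c_j)$. For the others $A_S(c_j)\le A_P(c_j)\le4tR_P(c_j)$, so $c_j\in Z$. They fall into three groups.

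*Inner indices.* The segment $[c_j,q_j]$ meets the boundary of $Z$ at a point $\tilde c_j$. By Lemma 2.4(i) and (3.2), for $i<j$,

$$\|\tilde c_j-q_i\|^2-\|\tilde c_j-q_j\|^2>2\eta\,r_P(\tilde c_j)\ge\eta R_P(\tilde c_j)\ge\frac{\varepsilon}{2M}A_P(\tilde c_j).$$

Lemma 2.3 with $d=n$ allows $O(\varepsilon^{-(n-1)/2})$ such indices for each hyperplane.

*Outer indices whose ray $\{c_j+\lambda u_j\mid\lambda\ge0\}$ meets the boundary of $Z$.* Let $\tilde c_j$ be a meeting point. By Lemma 2.4(ii), $\|\tilde c_j-p_j\|^2-\|\tilde c_j-p_i\|^2>\eta R_P(\tilde c_j)$ for $i<j$. The same count applies.

*Outer indices whose ray stays in $Z$.* As $\lambda\to\infty$, $w_P(c_j+\lambda u_j)$ tends to the oscillation of $u_j^\top x$ on $P$. By (3.2) this oscillation is at most $Mt$. Lemma 2.4(iii) gives $u_j^\top(p_i-p_j)>\eta$ for $i<j$. Apply Lemma 2.3 to the functions $-u_j^\top x$ with $\theta=\varepsilon/(2M)$. □

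**Lemma 3.3** *If $1/(2M)<t\le1$, a $(t,\varepsilon)$-chain has length $O(\varepsilon^{-(n-1)/2}\Lambda(\varepsilon,t))$.*

Proof. Here $\eta=\Theta(\varepsilon)$. The functions $-u_j^\top x$ have oscillation at most 2 on $P$. By Lemmas 2.4(iii) and 2.3 there are $O(\varepsilon^{-(n-1)/2})$ outer indices.

Next consider inner indices with $c_j\notin[-2,2]^n$. The segment $[c_j,q_j]$ meets a facet of this cube at a point $\tilde c_j$. There $r_P\ge1$ and $A_P=O(1)$, and Lemma 2.4(i) gives $\|\tilde c_j-q_i\|^2-\|\tilde c_j-q_j\|^2>2\eta$ for $i<j$. Lemma 2.3, applied to each facet, bounds the number of these indices by $O(\varepsilon^{-(n-1)/2})$.

Each remaining index is inner, is not outer, and has $c_j\in[-2,2]^n$. Put $s_j=r_{Q_j}(c_j)$. Then $\eta<s_j\le2\sqrt n+1$, and

$$1\le R_P(c_j)\le R_{Q_j}(c_j)+\eta\le s_j+t+\eta\le t+2s_j.$$

Thus $s_j\ge s_0:=\max\{\eta,(1-t)/2\}$. The indices therefore fall into $O(\Lambda(\varepsilon,t))$ classes of the form $s\le s_j<2s$, where $s\in\{s_0,2s_0,4s_0,\dots\}$ and $s=O(1)$.

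Fix a class. Its centers satisfy $R_P(c_j)\le1+4s$. By Lemma 2.1(ii) they lie in a box with one side $O(s)$ and $n-1$ sides $O(\sqrt s)$. Cover this box by $O(s^{-(n-1)/2})$ closed cubes of diameter $s/4$.

Fix one cube $\Delta$, and let $J$ consist of the indices of the class with $c_j\in\Delta$, except for the largest one, $l$. For $j\in J$ we have $q_j\in Q_l$, so

$$s\le s_l\le\|c_l-q_j\|\le s/4+r_P(c_j).$$

Hence $3s/4\le r_P(c_j)<2s$, and the distance from $q_j$ to any point of $\Delta$ lies between $s/2$ and $3s$. The segment $[c_j,q_j]$ therefore meets a facet of $\Delta$ at a point $\tilde c_j$. By Lemma 2.4(i),

$$\|\tilde c_j-q_i\|^2-\|\tilde c_j-q_j\|^2>\eta s\qquad(i<j).$$

On $X=\{q_i\mid i\in J\}$ the function $\|\tilde c_j-\cdot\|^2$ has oscillation at most $9s^2$. Lemma 2.3 with $\theta=\eta/(9s)$, applied to each facet, gives $|J|+1=O((s/\eta)^{(n-1)/2})$. Multiplying by the number of cubes, each class has $O(\eta^{-(n-1)/2})$ indices. □

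**Theorem 3.4** *Let $0<\varepsilon<1$ and $w^*\le\delta\le1$. Problem (1.1) has an $\varepsilon$-certificate of size $O(\varepsilon^{-(n-1)/2}\Lambda(\varepsilon,\delta))$. If $U$ is compact, the algorithm stops within $O(\varepsilon^{-(n-1)/2}\Lambda(\varepsilon,\delta))$ iterations.*

Proof. Suppose $w^*>0$. Extend a $(w^*,\varepsilon)$-chain for as long as possible, and let $Q$ be the resulting set. Lemmas 3.2 and 3.3 bound its size. Every $c$ with $w_Q(c)\le w^*$ satisfies $w_P(c)\le w_Q(c)+\varepsilon w^*$. Hence $w_Q\ge(1-\varepsilon)w^*$ on $U$.

In each iteration at which the algorithm does not stop, $w_{Q_j}(c_j)\le w^*$ and $w_P(c_j)-w_{Q_j}(c_j)>\varepsilon w_P(c_j)\ge\varepsilon w^*$. So these iterations form a $(w^*,\varepsilon)$-chain.

If $w^*=0$, any single point is a certificate. Each iteration before the last then has $A_{Q_j}(c_j)=0<A_P(c_j)$, and Lemma 3.1 applies. □

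## 4 Almost round sets

Fewer points suffice when the good centers are close together. Let

$$T=\{c\in U\mid w_P(c)\le4w^*\}.$$

The proof below lifts the shell constraints to linear inequalities in $R^{n+2}$, essentially by Lie's sphere coordinates, and applies Helly's theorem. The only nonconvexity left is an indefinite quadratic form, which is cheap to approximate along its null directions.

**Theorem 4.1** *Suppose that $0<w^*\le1/4$ and that $T$ has diameter at most $\sigma$, where $0<\sqrt\varepsilon/6\le\sigma\le1/18$. Then there is an $\varepsilon$-certificate of size $O((\sigma/\sqrt\varepsilon)^{n-1})$.*

Proof. Write $w=w^*$ and $\xi=\sqrt\varepsilon/6$. Fix $c^0\in T$, and put

$$h=R_P(c^0)+\sigma,\qquad K=\{c\mid R_P(c)\le h,\ \|c-c^0\|\le3\sigma\}.$$

*A net of rays.* For $c\in T$ choose a farthest point $p\in P$, and let

$$u=\frac{c-p}{\|c-p\|},\qquad\ell=h-R_P(c)\in[0,2\sigma],\qquad z=c+\ell u=p+hu.$$

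By Lemma 2.4(ii), $z\in K$. Since $K\subseteq p+hB$, the vector $u$ is an outer normal of $K$ at $z$. So $z+\sigma u$ is at distance $\sigma$ from $K$.

Choose a maximal family $\mathcal N$ of such triples $(p,u,z)$ whose points $z+\sigma u$ are at least $\xi$ apart. By Lemma 2.2, $|\mathcal N|=O((\sigma/\xi)^{n-1})$. Any two triples satisfy $(u-\bar u)^\top(z-\bar z)\ge0$. Hence, for the triple of any $c\in T$, there is $(\bar p,\bar u,\bar z)\in\mathcal N$ with

$$(4.1)\qquad\|z-\bar z\|\le\xi,\qquad\|u-\bar u\|\le\xi/\sigma.$$

*Choice of the certificate.* For $p\in P$ define the polyhedron

$$L_p=\{(c,y,s)\in R^{n+2}\mid s-2wy+w^2\le\|p\|^2-2c^\top p\le s\}.$$

Fix $(\bar p,\bar u,\bar z)\in\mathcal N$. For $(c,y)\in R^{n+1}$ put

$$\alpha=\bar u^\top(c-\bar z),\qquad v=c-\bar z-\alpha\bar u,\qquad\beta=y-h,$$

$$E(c,y)=\|v\|^2+\Big(\frac\sigma\xi(\alpha-\beta)+\frac{\xi}{4\sigma}(\alpha+\beta)\Big)^2.$$

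Up to an affine function, $\|c\|^2-y^2$ equals $\|v\|^2+\alpha^2-\beta^2$. So, up to an affine function,

$$\|c\|^2-y^2-E(c,y)=-\Big(\frac\sigma\xi(\alpha-\beta)-\frac{\xi}{4\sigma}(\alpha+\beta)\Big)^2,$$

which is concave. Therefore

$$W=\{(c,y,s)\mid c\in U,\ s+\|c\|^2-y^2>E(c,y)\}$$

is convex.

We claim that $W\cap\bigcap_{p\in P}L_p=\emptyset$. For a common point put $R=\sqrt{s+\|c\|^2}$. Then $R\ge R_P(c)$, $y<R$, and

$$r_P(c)^2\ge R^2-2wy+w^2>(R-w)^2.$$

This gives $w_P(c)<w$ with $c\in U$, which is impossible.

By Helly's theorem in $R^{n+2}$, there are at most $n+3$ points of $P$ whose polyhedra $L_p$ have no common point in $W$. Let $Q$ consist of these points and $\bar p$, for all members of $\mathcal N$, together with the set $S$ of Lemma 3.1. Then $|Q|=O((\sigma/\xi)^{n-1})$.

*Verification.* Suppose that $c\in U$ and $w_Q(c)<(1-\varepsilon)w$. Then $w_P(c)\le4w_S(c)\le4w$, so $c\in T$. Take a member of $\mathcal N$ satisfying (4.1), and set

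$$R=R_Q(c),\qquad y=R-\varepsilon/2,\qquad s=R^2-\|c\|^2.$$

We have $c-\bar z=(z-\bar z)-\ell(u-\bar u)-\ell\bar u$, and so $\|v\|\le3\xi$. Since $u^\top(z-\bar z)\ge0$,

$$\alpha+\ell=\bar u^\top(z-\bar z)+\ell(1-\bar u^\top u)\ge(\bar u-u)^\top(z-\bar z)\ge-\xi^2/\sigma.$$

Because $\bar p\in Q$, it follows that

$$(4.2)\qquad h+\alpha=\bar u^\top(c-\bar p)\le R\le R_P(c)=h-\ell\le h+\alpha+\xi^2/\sigma.$$

Note that $\varepsilon/2=18\xi^2\le\xi^2/\sigma\le\sigma$. So (4.2) gives

$$|\alpha-\beta|\le\xi^2/\sigma,\qquad|\alpha|\le3\sigma,\qquad|\alpha+\beta|\le7\sigma,\qquad R\ge17/18.$$

Consequently

$$E(c,y)\le9\xi^2+(11\xi/4)^2<\varepsilon/2\le R^2-y^2,$$

that is, $(c,y,s)\in W$. Moreover $R-w\ge1/2$, so every $p\in Q$ satisfies

$$R^2\ge\|c-p\|^2\ge(R-w+\varepsilon w)^2\ge(R-w)^2+\varepsilon w=R^2-2wy+w^2.$$

Thus $(c,y,s)\in L_p$ for all $p\in Q$, contrary to the choice of $Q$. □

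**Lemma 4.2** *Let $w^*\le\delta\le1/16$. Under (Ck) with $k=1$ or $2$, the diameter of $T$ is at most $64\delta^{k/2}$.*

Proof. Under (C1), Lemma 2.1(iii) gives $\|c\|\le2\sqrt\delta$ on $T$.

Under (C2), the affine function $\|c-\cdot\|^2-\|\tilde c-\cdot\|^2$ has oscillation at least $\|c-\tilde c\|$ on $P$. Hence $\|c-\tilde c\|\le A_P(c)+A_P(\tilde c)$ for all $c$ and $\tilde c$. We have $A_P(0)\le1$, and $A_P(c)\le8\delta(1+\|c\|)$ on $T$. Taking $\tilde c=0$ gives $\|c\|\le3$ on $T$. So $A_P\le32\delta$ on $T$, and the claim follows. □

## 5 Lower bounds

Fix $k\in\{0,1,2\}$, $0<\delta\le1$ and $0<\varepsilon\le10^{-3}$. Let $e$ be a unit vector and $\pi$ the orthogonal projection onto $e^\perp$. Put

$$a=\delta/2,\qquad b=1-a,\qquad\gamma=\delta^{1-k/2},\qquad\sigma=\delta^{k/2}/16.$$

Let $\Gamma^+$ and $\Gamma^-$ be the spheres of radius $a$ centered at $be$ and $-be$. They touch when $\delta=1$. Every center in $e^\perp$ is optimal for $\Gamma^+\cup\Gamma^-$, and we will see that a certificate has to rule out improvements at all these centers. Define

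$$\Sigma=\{x\mid\|x\|=b,\ \|\pi(x)\|\le\gamma\},\qquad D=\{c\in e^\perp\mid\|c\|\le\sigma\}.$$

The set $\Sigma$ serves only to enlarge the convex hull.

To secure Assumption 4.1 of [5], choose $0<\varphi\le\varepsilon/2$ with $\tan\varphi<a$. Remove from $\Gamma^\pm$ the points $\pm be+au$ for which the angle between $u$ and $\mp e$ is less than $\varphi$. Let $\Gamma$ be the union of $\Sigma$ and what remains of the two spheres. This set is compact, and there is $\zeta>0$ with $\|x\|\ge1-\delta+\zeta$ on $\Gamma$.

If $k\ge1$, then $C(\Gamma)$ contains $\pm e$ and the ball of $e^\perp$ about the origin of radius $\min\{\gamma,b\}\ge8\sigma$. So $D$ lies in its interior. If $k=2$, then $C(\Gamma)\supseteq\frac12B$.

Let $P\subset\Gamma$ be a finite set that contains $\pm e$ and has a point within $\omega$ of every point of $\Gamma$. We take $0<\omega<\min\{\zeta,\varepsilon\delta\}/4$ so small that $D\subseteq C(P)$ if $k\ge1$, and $\frac14B\subseteq C(P)$ if $k=2$.

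**Lemma 5.1** *The set $P$ has $\rho=1$ and $(1-\varepsilon)\delta\le w^*\le\delta$. The minimum of $w_P$ over $R^n$ is attained, and only at points of $C(P)$.*

Proof. Clearly $\rho=1$, $0\in C(P)$ and $w_P(0)\le\delta-\zeta$.

Any $c$ is at distance at least $b\ge a$ from one of $\pm be$. Its distances to the points of the corresponding sphere fill an interval of length $\delta$. Every point of that sphere is within $a\varphi+\omega\le\varepsilon\delta/2$ of $P$. Hence $w_P(c)\ge(1-\varepsilon)\delta$.

Now let $c\notin C(\Gamma)$, and assume $e^\top c\ge0$ by symmetry. The outer hemispheres belong to $\Gamma$, so $C(\Gamma)\supseteq C(\Gamma^+\cup\Gamma^-)$. The point of $\Gamma^-$ farthest from $c$ is on the outer hemisphere. The point of $\Gamma^+$ nearest to $c$ was not removed either. Otherwise we would have $0\le e^\top c<b$ and $\|\pi(c)\|\le b\tan\varphi<a$, which puts $c$ in $C(\Gamma)$. Therefore

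$$w_\Gamma(c)\ge(\|c+be\|+a)-(\|c-be\|-a)\ge\delta.$$

Finally, if $c\notin C(P)$, then by separation $c$ is within $\omega$ of a point outside $C(\Gamma)$. Since $w_P\ge w_\Gamma-2\omega$ and $w_\Gamma$ is 2-Lipschitz, $w_P(c)\ge\delta-4\omega>w_P(0)$. This proves the last assertion. □

**Lemma 5.2** *If a nonempty $Q\subseteq P$ satisfies $R_P(c)-r_Q(c)\ge(1-\varepsilon)w^*$ for all $c\in D$, then*

$$|Q|=\Omega\big((1+\delta^k/\varepsilon)^{(n-1)/2}\Lambda(\varepsilon,\delta)\big).$$

Proof. For $c\in D$ put $\mu=\mu(c)=\sqrt{b^2+\|c\|^2}\ge1/2$. For $x\in\Sigma$,

$$\big|\|c-x\|^2-\mu^2\big|=2|c^\top\pi(x)|\le2\sigma\gamma=\delta/8,$$

so $\big|\|c-x\|-\mu\big|\le\delta/4$. Hence $R_P(c)\le\mu+a$. By Lemma 5.1 and the hypothesis, some $q\in Q$ satisfies

$$(5.1)\qquad\|c-q\|\le\mu-a+2\varepsilon\delta.$$

Such a $q$ cannot lie in $\Sigma$, because $2\varepsilon\delta<\delta/4$. Let $D_q$ be the set of $c\in D$ satisfying (5.1). These sets cover $D$, and we bound each of them.

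By symmetry let $q=be+av$ with $\|v\|=1$. Put $u(c)=(c-be)/\mu(c)$. Then

$$\|c-q\|^2=(\mu-a)^2+\mu a\|u(c)-v\|^2.$$

Let $\kappa=1-\delta+\varepsilon$ and $\chi(c)=\sqrt{\kappa+\|c\|^2}$. Since $\mu-a\le1-\delta+\|c\|^2$, (5.1) gives

$$\|u(c)-v\|^2\le8\varepsilon(\mu-a+\varepsilon)/\mu\le16\varepsilon\chi(c)^2\qquad(c\in D_q).$$

For $c,\tilde c\in D$ we have

$$\|c-\tilde c\|^2=(\mu(c)-\mu(\tilde c))^2+\mu(c)\mu(\tilde c)\|u(c)-u(\tilde c)\|^2.$$

On $D$ the function $\mu$ is $\frac18$-Lipschitz and $\mu^2\le1+1/256$. So $\|c-\tilde c\|\le2\|u(c)-u(\tilde c)\|$. It follows that

$$\|c-\tilde c\|\le8\sqrt\varepsilon\,(\chi(c)+\chi(\tilde c))\qquad(c,\tilde c\in D_q).$$

As $\chi$ is 1-Lipschitz and $8\sqrt\varepsilon<1/3$, the values of $\chi$ on $D_q$ differ by a factor of at most 2. Thus $D_q$ lies within $24\sqrt\varepsilon\,\chi(c)$ of any of its points $c$, and

$$\int_{D_q}\chi^{-(n-1)}\,dc=O(\varepsilon^{(n-1)/2}),$$

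where $dc$ is Lebesgue measure on $e^\perp$. Summing over $q$, we obtain

$$|Q|=\Omega(\varepsilon^{-(n-1)/2}I),\qquad I=\int_0^\sigma\frac{x^{n-2}\,dx}{(\kappa+x^2)^{(n-1)/2}}.$$

We always have $I=\Omega(\sigma^{n-1})$. If $\delta\le1/2$, then $\Lambda\le2$, and this estimate together with $|Q|\ge1$ proves the lemma.

If $\delta>1/2$, then $\sigma>1/32$ and $I=\Omega(1)$. The integrand is $\Omega(1/x)$ for $x\ge\sqrt\kappa$. Hence $I=\Omega(\ln(1/(32\sqrt\kappa)))$ whenever $\sqrt\kappa<1/32$. Since $\kappa\le2\max\{1-\delta,\varepsilon\}$, these two estimates give $I=\Omega(\Lambda(\varepsilon,\delta))$. □

**Theorem 5.3** *For fixed $n\ge2$, formula (1.2) holds for all $0<\varepsilon\le10^{-3}$, $0<\delta\le1$ and $k=0,1,2$. The lower bound holds for instances satisfying Assumption 4.1 of [5], even when only reverse convex constraints are dropped and counted.*

Proof. The set $P$ above, with $U$ as in (C$k$), belongs to the required class, and $D\subseteq U$. Since $R_P-r_Q\ge w_Q$, both lower bound assertions follow from Lemmas 5.1 and 5.2.

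For the upper bound we may assume $w^*>0$. If $64\delta^{k/2}>1/18$, which includes the case $k=0$, then $\delta^k=\Omega(1)$ and Theorem 3.4 suffices. Otherwise apply Lemma 4.2 and Theorem 4.1 with $\sigma=\max\{64\delta^{k/2},\sqrt\varepsilon/6\}$. □

The algorithm of Section 3 outputs a certificate and adds at most two points per iteration. So for $U=C(P)$ its worst-case number of iterations is $\Theta(\varepsilon^{-(n-1)/2}\ln(1/\varepsilon))$.

We now return to the algorithm of [5]. It partitions the $(r,c)$-space into cones and solves a linear program on each cone. That program replaces each reverse convex constraint by a half space valid on the cone. Its other constraints are bounds on the variables, outer approximations of the convex constraints, and objective cuts at levels at least $w^*$.

**Corollary 5.4** *Apply the algorithm of [5] to the set $P$ above with $k=1$ or $2$, using any subdivision rule and any rule for omitting half spaces. Suppose that all cones of the partition, including the discarded ones, have lower bounds at least $(1-\varepsilon)w^*$. Then the linear programs giving these bounds together use $\Omega((1+\delta^k/\varepsilon)^{(n-1)/2}\Lambda(\varepsilon,\delta))$ distinct reverse convex constraints.*

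Proof. Let $Q$ be the set of points whose constraints are used. It is nonempty, since otherwise $(R,r,c)=(1,1,0)$ would be feasible for one of the programs, with value 0.

Suppose that $R_P(c)-r_Q(c)<(1-\varepsilon)w^*$ for some $c\in D\subseteq C(P)$. The point $(R_P(c),r_Q(c),c)$ satisfies the variable bounds of [5], which allow all $c\in C(P)$ and $0\le r,R\le2\rho$. It also satisfies the convex constraints, the objective cuts, and the reverse convex constraints of $Q$. So it is feasible for the linear program of a cone containing $(r_Q(c),c)$, a contradiction. Hence Lemma 5.2 applies. □

## 6 Conclusions

In fixed dimension we have determined, up to constant factors, how many constraints of the out-of-roundness problem must be kept in the worst case. For an almost round object sampled from all sides, a constant number of points certifies the optimal value up to a relative error of order $\delta^2$. This supports the expectation of [5] that most constraints are redundant. Without such a restriction, no deletion rule can get below order $\varepsilon^{-(n-1)/2}\ln(1/\varepsilon)$ in the worst case, and simple constraint generation attains this order when the set of centers is compact. Our bounds count constraints and iterations, not running time, and we have not determined how the constants depend on $n$.
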